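# Two heads of metric-attention generate every drift-diffusion process in dimension three and higher

Claude

*Autonomous unpublished manuscript*

## Abstract

At small time scales, an attention head with a learned metric acts as a reversible diffusion on the data manifold, and its drift is dictated by that metric. Which dynamics can several heads produce together? How many heads does it take? We prove that on every closed manifold of dimension at least three, and for every smooth positive data density, each drift-diffusion generator is exactly the average of two attention limit operators. The generator may be irreversible, and the two metrics are smooth. On surfaces three heads always suffice, and two do not whenever the Euler characteristic is nonzero. For example, Brownian motion on a rotating sphere needs three. On a circle no number of heads suffices. With signed weights, one further head gives every second-order operator that annihilates constants, and pure transport shows that this head is needed. As a by-product, every drift-diffusion generator in dimension at least three is a sum of two Laplace–Beltrami operators.

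**Keywords:** multi-head attention, metric-attention, drift-diffusion process, irreversibility, Euler characteristic

## 1 Introduction

An attention layer replaces each feature by weighted averages of other features, with one average for each head (Vaswani et al., 2017). Ruan and Zhang (2024) studied this operation for data on a manifold. When the weights come from a learned Riemannian metric $g$, they identified its small-time generator as the attention limit operator $\Delta_g+2\langle\nabla\log p_g,\nabla\cdot\rangle_g$, where $p_g$ is the data density in that metric. They proposed metric-attention, which learns $g$ through a feature map, and described a multi-head layer as a combination of such operators.

We ask which operators these combinations are. A single head is very restricted. It is reversible, and since the network cannot choose the data distribution, its diffusion tensor determines its drift. With several heads, the network can also choose how to divide a given diffusion tensor among them. This division is the only available source of additional drift.

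Earlier constructions of general generators put the drift into the kernel. Coifman and Lafon (2006) obtained gradient drifts by reweighting with powers of the density. Berry and Sauer (2016) obtained arbitrary Itô generators from non-symmetric kernels whose centers are shifted along the desired drift, and Banisch et al. (2020) extended this to arbitrary sampling densities. For attention, Candanedo (2026) separates the learned metric from potentials and circulation, and produces the latter two with key biases and antisymmetric scores. Lin et al. (2026) note that the walk obtained by averaging heads need not be reversible. More generally, it is familiar from Brownian ratchets that combining equilibrium dynamics can create a current (Reimann, 2002). These works do not determine what symmetric distance scores alone can generate. Known head-count results concern other targets, such as convolutions (Cordonnier et al., 2020) and retrieval tasks (Yu et al., 2025).

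In this study, we show that shifts, biases and antisymmetric scores are all unnecessary in dimension at least two. We also find the exact number of heads required on every closed connected manifold other than the torus and the Klein bottle (Table 1).

**Table 1.** The least number of heads that realizes every operator in each class.

| Data manifold | Drift-diffusion generators | Second-order operators |
|---|---|---|
| Dimension at least 3 | 2 | 3 |
| Surface with $\chi\ne0$ | 3 | 4 |
| Torus or Klein bottle | 2 or 3 | 3 or 4 |
| Circle | No finite number | No finite number |

Section 2 reduces the question to a first-order equation for a field of matrices. Section 3 states the existence theorem and the lower bounds. Section 4 transfers the result to attention layers. The proofs are in the appendices.

## 2 From one head to several heads

### 2.1 The limit of one head

Let $\mathcal M$ be a closed connected smooth manifold of dimension $n$, and let $\mu$ be a probability measure with a smooth positive density. All metrics and coefficients below are $C^\infty$.

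**Definition 1 (Attention limit operator).** For a Riemannian metric $g$, put $p_g=d\mu/d\mathrm{vol}_g$ and
$$\mathrm{At}_g u=\Delta_g u+2\langle\nabla_g\log p_g,\nabla_g u\rangle_g .$$

For a constant $c>0$ we have $\mathrm{At}_{g/c}=c\,\mathrm{At}_g$. Given a smooth embedding $F:\mathcal M\to\mathbb R^N$, the population version of a metric-attention head is
$$P_{\epsilon,F}u(x)=\frac{\int e^{-\|F(x)-F(x')\|^2/2\epsilon}\,u(x')\,d\mu(x')}{\int e^{-\|F(x)-F(x')\|^2/2\epsilon}\,d\mu(x')}.$$

**Theorem 1 (Coifman and Lafon, 2006).** *If $g$ is the metric induced by $F$ and $u$ is smooth, then $P_{\epsilon,F}u=u+\frac\epsilon2\mathrm{At}_g u+o(\epsilon)$ uniformly on $\mathcal M$.*

### 2.2 The drift created by splitting a metric

Fix a metric $G$, with gradient $\nabla$. We regard vector fields as first-order operators.

**Definition 2 (Splitting).** A splitting of a Euclidean space is a tuple $S=(S_1,\dots,S_k)$ of symmetric positive definite endomorphisms with $\sum_iS_i=I$. For a smooth field of splittings of the tangent spaces, put
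$$B(S)=\sum_{i=1}^k S_i\nabla\log\det S_i .$$

**Proposition 1.** *Let $g_i$ be the metric whose gradient is $S_i\nabla$. Then*
$$\sum_{i=1}^k\mathrm{At}_{g_i}=\mathrm{At}_G+\tfrac12B(S). \tag{1}$$

The term $B(S)$ appears because each head measures the data density against its own volume element. It vanishes if all the $S_i$ are scalar. Heads must therefore differ in anisotropy to create a new drift.

## 3 Expressive power of the multi-head limit

### 3.1 Assumptions

- **Assumption 1.** The measure $\mu$ is given, and each head may use any Riemannian metric on $\mathcal M$.
- **Assumption 2.** The heads are combined with constant real weights.

Thus $k$ heads *realize* an operator $L$ if $L=\sum_{i=1}^kw_i\mathrm{At}_{g_i}$ with $w_i\in\mathbb R$. Matrix weights cannot reduce the number of heads needed to apply $L$ to each feature channel, since one diagonal entry of the matrices would give a scalar realization.

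By a *second-order operator* we mean an operator with local form $a^{ij}\partial_i\partial_j+b^i\partial_i$, where $(a^{ij})$ is symmetric and may vanish. It is a *drift-diffusion generator* if $(a^{ij})$ is positive definite everywhere. Each generator can be written uniquely as $\mathrm{At}_G+X$, with $G$ a metric and $X$ a vector field.

### 3.2 Realization of arbitrary generators

**Theorem 2 (Exact realization).** *Let $L$ be a drift-diffusion generator on $\mathcal M$. If $n\ge3$, there are metrics $g_1,g_2$ such that*
$$L=\tfrac12\left(\mathrm{At}_{g_1}+\mathrm{At}_{g_2}\right).$$
*If $n=2$, then $L$ is the average of three attention limit operators.*

There is no condition on the size of the drift or on the topology of $\mathcal M$. By (1), the theorem says that $B(S)=b$ has a smooth global solution for every vector field $b$.

The proof in Appendix B prescribes the ratios of the determinants through a steep Morse function. Away from its critical points, the equation then asks for a point on a sphere in each fiber of a vector bundle. For $n\ge4$ this bundle has a nowhere-zero section. For $n=2,3$ it need not, and we let the spheres collapse along a set of codimension two by solving a Hamilton–Jacobi equation there. The critical points are treated by power series. Passing through a convex relaxation is an idea from the work of Nash (1956) and Gromov (1986), although no convex integration is used.

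### 3.3 Obstructions

**Theorem 3 (Lower bounds).** *Let $G$ be any metric and let $X$ be a vector field that is not identically zero.*

1. *One head does not realize $\mathrm{At}_G+X$. If $n=1$, no finite number of heads does.*
2. *Suppose that $n=2$ and that $X$ has fewer than $2|\chi(\mathcal M)|$ zeros, all nondegenerate. Then two heads do not realize $\mathrm{At}_G+X$.*
3. *If $k$ heads realize $X$ itself, then $k-1$ heads realize $\mathrm{At}_{G'}+X$ for some metric $G'$.*

Two metrics on a surface with $\chi\ne0$ must be proportional at some points, and the drift they create vanishes there. Part 2 comes from counting these points as one counts umbilics. Its hypothesis is stable under $C^1$-small changes of $X$.

**Example 1.** Take uniform data on the round sphere $S^2$, and let $\vartheta$ be the longitude. The field $\partial_\vartheta$ has two nondegenerate zeros, while $2|\chi|=4$. Hence $\Delta+c\,\partial_\vartheta$ needs exactly three heads for every $c\neq0$, however small. On $S^3$, two heads suffice for every drift.

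Table 1 follows from Theorems 2 and 3. Every closed connected surface carries a vector field with exactly $|\chi|$ zeros, all nondegenerate, so part 2 applies whenever $\chi\ne0$. Part 3 gives the lower bounds in the last column. For the upper bounds, any second-order operator $L$ becomes a generator after adding $c\,\mathrm{At}_G$ with $c$ large, and one more head subtracts this term again.

### 3.4 Other normalizations

The density normalizations of Coifman and Lafon (2006) lead to the operators
$$\mathrm{At}^{\alpha}_g=\Delta_g+2(1-\alpha)\langle\nabla_g\log p_g,\nabla_g\cdot\rangle_g .$$
Softmax corresponds to $\alpha=0$.

**Theorem 4 (Dependence on the normalization).** *Theorems 2 and 3 hold for $\mathrm{At}^\alpha$ whenever $\alpha\ne\frac12$. In particular, for $n\ge3$ every drift-diffusion generator has the form $\Delta_{g_1}+\Delta_{g_2}$. For $\alpha=\frac12$, every generator realized by several heads is realized by one.*

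The exceptional operator is also the limit of doubly stochastic normalization (Wormell and Reich, 2021), the normalization used in Sinkformers (Sander et al., 2022). Dimension two is also exceptional in a different, local decomposition problem: writing a Laplace–Beltrami operator as a sum of squares of vector fields (Paus, 1998).

## 4 From limit operators to metric-attention networks

Consider a network that repeatedly averages $k$ metric-attention heads. The scores are computed from the data points and are shared by all layers.

**Theorem 5 (Simulation by attention layers).** *Let $L$ be a drift-diffusion generator. Put $k=2$ if $n\ge3$ and $k=3$ if $n=2$. There are smooth embeddings $F_1,\dots,F_k:\mathcal M\to\mathbb R^N$, independent of $\epsilon$ and with $N$ depending only on $n$, such that*
$$\lim_{\epsilon\to0}\Big\|\Big(\frac1k\sum_{i=1}^kP_{\epsilon,F_i}\Big)^{\lfloor 2t/\epsilon\rfloor}u-e^{tL}u\Big\|_\infty=0$$
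*for every continuous $u$, uniformly for $t\ge0$ in bounded intervals.*

Each head here satisfies detailed balance at every $\epsilon$. Any circulation in the limit comes entirely from averaging the heads.

## 5 Conclusion

One metric head has no freedom in its drift once its diffusion tensor is fixed. In dimension at least three, a second head removes this restriction completely. On surfaces a third head does so, and a nonzero Euler characteristic makes it necessary.

The results have three limitations. They concern population operators with scores held fixed across layers. They give no useful bound on the anisotropy of the metrics, which is large in our construction, and they do not show that training finds these metrics. Finally, the exact count remains undetermined on two manifolds. Do two heads suffice on the torus and the Klein bottle?

# Appendices

## A Proof of the reduction, the lower bounds and the consequences

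**Proof of Proposition 1.** The function $\mathrm{At}_gu$ is the divergence of $\nabla_gu$ with respect to the measure $p_g^2\mathrm{vol}_g$. We have
$$\mathrm{vol}_{g_i}=(\det S_i)^{-1/2}\mathrm{vol}_G,\qquad p_{g_i}=(\det S_i)^{1/2}p_G .$$
Hence $p_{g_i}^2\mathrm{vol}_{g_i}=(\det S_i)^{1/2}p_G^2\mathrm{vol}_G$, and
$$\mathrm{At}_{g_i}u=p_G^{-2}\operatorname{div}_G(p_G^2S_i\nabla u)+\tfrac12\langle S_i\nabla\log\det S_i,\nabla u\rangle .$$
Summing over $i$ gives (1). ∎

Multiplying the last formula by nonzero constants gives a signed version. If $\mathrm{At}_G+X=\sum_i w_i\mathrm{At}_{g_i}$ with all $w_i\ne0$, define $S_i$ by $w_i\nabla_{g_i}=S_i\nabla$. Then each $S_i$ is definite, and
$$\sum_iS_i=I,\qquad 2X=\sum_iS_i\nabla\log|\det S_i| . \tag{2}$$

**Proof of Theorem 3.** We discard heads of weight zero.

*Part 1.* With one head, $S_1=I$ and (2) gives $X=0$. If $n=1$, then $2X=\sum_i\nabla S_i=0$ for any number of heads.

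*Part 2.* Suppose that two heads suffice. Write $S_1=m_1I+Q$ and $S_2=m_2I-Q$, with $Q$ symmetric and traceless and $m_1+m_2=1$. Put $\rho=\frac12\operatorname{tr}Q^2$, so that $\det S_i=m_i^2-\rho>0$. Since $\nabla m_1+\nabla m_2=0$, equation (2) becomes
$$2X=Q\nabla\log\frac{\det S_1}{\det S_2}+\sum_{i=1}^2\frac{2\rho\nabla m_i-m_i\nabla\rho}{m_i^2-\rho}.$$
Every term contains an undifferentiated factor $Q$, because $d\rho=\operatorname{tr}(Q\nabla Q)$. Thus $X=\Psi(Q)$ for a smooth linear bundle map $\Psi$, which depends on $S$, from traceless symmetric endomorphisms to tangent vectors.

At a zero of $Q$ we therefore have $X=0$ and $\nabla X=\Psi\circ\nabla Q$. Since $\nabla X$ is invertible there and the traceless symmetric endomorphisms form a plane, this zero of $Q$ is nondegenerate. The line field given by the positive eigenspace of $Q$ then has index $\pm\frac12$ at it.

The indices of a line field with isolated singularities on a closed surface sum to $\chi(\mathcal M)$ (Hopf, 1983; pass to the orientation cover if necessary). So $Q$ has at least $2|\chi(\mathcal M)|$ zeros. They are all zeros of $X$, a contradiction.

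*Part 3.* If $X=\sum_iw_i\mathrm{At}_{g_i}$, the second-order terms cancel, so some weight $w_j$ is negative. Move that term to the left and take $G'=g_j/|w_j|$. ∎

**Proof of Theorem 4.** For $\mathrm{At}^\alpha$, the measure in the proof of Proposition 1 becomes
$$p_{g_i}^{2-2\alpha}\mathrm{vol}_{g_i}=(\det S_i)^{1/2-\alpha}p_G^{2-2\alpha}\mathrm{vol}_G .$$
The additional drift is therefore $(\frac12-\alpha)B(S)$, and likewise for signed weights. It vanishes for $\alpha=\frac12$. For any other $\alpha$, the proofs of Theorems 2 and 3 apply after rescaling $X$. Finally, $\mathrm{At}^1_g=\Delta_g$, and positive weights can be absorbed into the metrics. ∎

**Proof of Theorem 5.** Take the metrics of Theorem 2. By Nash (1956), each is induced by a smooth embedding $F_i$ into $\mathbb R^N$, with $N=n(3n+11)/2$. The operators $P_\epsilon=\frac1k\sum_iP_{\epsilon,F_i}$ are contractions of $C(\mathcal M)$. Theorem 1 gives $\frac2\epsilon(P_\epsilon-I)u\to Lu$ for smooth $u$.

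The smooth functions are dense and invariant under $e^{tL}$, so they form a core. For contractions, convergence of the difference quotients on a core implies strong convergence of the iterates to the semigroup, uniformly on bounded time intervals (Ethier and Kurtz, 1986, Chapter 1, Theorem 6.5). ∎

## B Proof of exact realization

Write $L=\mathrm{At}_G+\frac12b$. It suffices to find a smooth field of splittings with $B(S)=b$. Proposition 1 then gives $L=\sum_i\mathrm{At}_{g_i}=\frac1k\sum_i\mathrm{At}_{g_i/k}$.

We treat all dimensions together by setting
$$k=2,\ (c_1,c_2)=(1,-1)\quad\text{if }n\ge3,\qquad k=3,\ (c_1,c_2,c_3)=(1,0,-1)\quad\text{if }n=2 .$$
Put $T(S)=\sum_ic_iS_i=S_1-S_k$. Call a splitting *$\varphi$-balanced with level $v$* if
$$\log\det S_i=v+c_i\varphi\quad\text{for all }i .$$
If $S(x)$ is $\phi(x)$-balanced with level $v(x)$, the equation $B(S)=b$ reads
$$T(S)\nabla\phi+\nabla v=b . \tag{3}$$

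"Flat" will mean vanishing to infinite order. We use Borel's lemma, transversality, and the noncharacteristic Cauchy theorem (Evans, 2010, Section 3.2). The last concerns a smooth scalar first-order equation, smooth data on a hypersurface, and a compatible gradient at one point. If the derivative of the equation with respect to the normal component of the gradient is nonzero there, these determine a unique smooth germ of a solution, obtained by characteristics.

### B.1 Balanced splittings

Fix a unit vector $\nu\in\mathbb R^n$ and a number $\varphi$. Let $\Pi=I-\nu\nu^{\top}$, and let $\mathcal N_\nu$ be the space of tuples $(t_i\Pi)_i$ with $\sum_i t_i=0$. Define
$$E_\nu=\Big\{(Y_i)_i\text{ symmetric}:\ \sum_iY_i=0,\ T(Y)\nu=0\Big\}\Big/\mathcal N_\nu .$$
Its dimension is
$$r=(k-1)\Big(\frac{n(n+1)}2-1\Big)-n .$$
Thus $r=2$ for $n=2,3$, and $r>n$ for $n\ge4$.

**Lemma 1.** *The $\varphi$-balanced splittings have coordinates $(y,q)$, where $y=T(S)\nu$ ranges over the open unit ball and, for each $y$, $q$ ranges over a bounded convex open neighborhood of $0$ in $E_\nu$. The level $V(y,q)$ has the following properties.*

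1. *For fixed $y$, it has negative definite Hessian in $q$, is maximal at $q=0$, and tends to $-\infty$ at the boundary.*
2. *The function $W(y)=V(y,0)$ is concave and tends to $-\infty$ as $|y|\to1$.*

*The coordinates and these functions are smooth in all variables, including $\nu$ and $\varphi$, and are equivariant under orthogonal maps.*

**Proof.** Let $\mathcal P$ be the bounded open convex set of all splittings. For $S\in\mathcal P$, the matrix $S_i+t\Pi$ is positive definite for $t$ in an interval $(-a_i,\infty)$ with $0<a_i<\infty$. Its log-determinant maps this interval onto $\mathbb R$ with positive derivative.

Let $t_i(v)$ be the preimage of $v+c_i\varphi$. Then $\sum_it_i(v)$ has positive derivative and runs from $-\sum_i a_i$ to $\infty$, so it has exactly one zero. Each class in $\mathcal P/\mathcal N_\nu$ therefore contains exactly one balanced splitting. This splitting and its level $V$ depend smoothly on the class.

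Along a line $S+\tau Y$ through a balanced $S$, the balanced representatives are $S_i(\tau)=S_i+\tau Y_i+t_i(\tau)\Pi$ with $\sum_it_i=0$. Put $\gamma_i=\operatorname{tr}(S_i^{-1}\Pi)>0$. At $\tau=0$ we have, for each $i$,
$$V'=\operatorname{tr}(S_i^{-1}Y_i)+\gamma_it_i',\qquad V''=-\operatorname{tr}\big((S_i^{-1}S_i')^2\big)+\gamma_it_i'' .$$
Averaging with the weights $\beta_i=\gamma_i^{-1}/\sum_j\gamma_j^{-1}$ gives
$$dV(Y)=\sum_i\beta_i\operatorname{tr}(S_i^{-1}Y_i),\qquad V''=-\sum_i\beta_i\operatorname{tr}\big((S_i^{-1}S_i')^2\big). \tag{4}$$
So $V''<0$ unless $Y\in\mathcal N_\nu$. The superlevel sets of $V$ are compact, because a lower bound on the level bounds all the determinants away from zero.

The affine map $y=T(S)\nu$ descends to $\mathcal P/\mathcal N_\nu$, and its fibers are parallel to $E_\nu$. Since $-I<T(S)<I$, we have $|y|<1$. Conversely, any such $y$ equals $T\nu$ for a symmetric $T$ of norm $|y|$. It is attained by $S_1,S_k=\frac12((1-\eta)I\pm T)$. Here $\eta=0$ if $k=2$, while $\eta>0$ is small and $S_2=\eta I$ if $k=3$.

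On each fiber, $V$ has a unique maximum. It is nondegenerate and hence varies smoothly. Let $q$ be the displacement from it. Partial maximization preserves concavity and compactness of superlevel sets, which proves the claims about $W$. ∎

The next lemma supplies the splittings that we use at the critical points of $\phi$.

**Lemma 2.** *There are constants $C_0,\gamma_0>0$ and a smooth family $\Sigma(v,\varphi)$ of $\varphi$-balanced splittings with level $v$, defined for $v+|\varphi|<-C_0$, such that $T(\Sigma)$ is diagonal with entries at least $\gamma_0$ apart. For each member of the family, its coordinate $q$ depends on $\nu$ as follows.*

1. *If $n\ne3$, it never vanishes.*
2. *If $n=3$, it vanishes at exactly four points $\pm\nu_+,\pm\nu_-$, where $\nu_\pm=(a,0,\pm a')$ and $aa'\ne0$. These zeros are transverse. The vector $\partial_yW$ is a nonzero multiple of $\nu_-$ at $\pm\nu_+$, and of $\nu_+$ at $\pm\nu_-$.*

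**Proof.** For $k=2$, let
$$S_1^*=\operatorname{diag}\big(0,\tfrac1{n-1},\tfrac2{n-1},\dots,1\big),\qquad S_2^*=I-S_1^* .$$
For $k=3$, let the $S_i^*$ be $\frac23$ times the orthogonal projections onto three lines at angles of $60^\circ$, rotated so that $T(S^*)$ is diagonal. In both cases $\sum_i S_i^*=I$ and $T(S^*)$ has simple spectrum. The $S_i^*$ are positive semidefinite, and their kernels are distinct lines $\mathbb R\xi_i$.

The differential of $\det$ at $S_i^*$ is a positive multiple of $Y_i\mapsto\langle Y_i\xi_i,\xi_i\rangle$. If $\sum_ia_i\langle Y_i\xi_i,\xi_i\rangle=0$ whenever $\sum_i Y_i=0$, then $a_i\xi_i\xi_i^\top$ is independent of $i$, so all $a_i$ vanish. Thus $S\mapsto(\det S_i)_i$, restricted to $\sum_i S_i=I$, has a smooth local right inverse through $S^*$.

Evaluate this inverse at $(e^{v+c_i\varphi})_i$. Each resulting matrix is positive definite, since its determinant is positive and only one eigenvalue is near zero. Conjugating by a smooth family of rotations near the identity makes $T$ diagonal. For $C_0$ large, this defines $\Sigma$ and gives the spectral gaps. Fix a member $S$ of the family.

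Suppose that $k=3$ and $q=0$. The tuple $(Y,-2Y,Y)$ is killed by $T$ for every symmetric $Y$, so (4) gives
$$\beta_1S_1^{-1}-2\beta_2S_2^{-1}+\beta_3S_3^{-1}=0 .$$
The adjugate is a linear isomorphism on $2\times2$ matrices, so the $S_i$ are linearly dependent. This is impossible near $S^*$.

Now let $k=2$. By (4), $q=0$ exactly when the quadratic form $S_1^{-1}-\kappa S_2^{-1}$ vanishes on $\nu^\perp$ for $\kappa=\gamma_1/\gamma_2$. Taking a trace shows that no other value of $\kappa$ can make it vanish there. Write $S_1=\operatorname{diag}(\lambda_1<\dots<\lambda_n)$. The diagonal entries of the form are
$$\frac1{1-\lambda_i}\Big(\frac{1-\lambda_i}{\lambda_i}-\kappa\Big),$$
so its rank is at least $n-1$.

A quadratic form vanishing on a hyperplane is a product of two linear forms. This excludes $n\ge4$. For $n=3$ it forces $\kappa=(1-\lambda_2)/\lambda_2$. The form is then $C\langle\nu_+,\xi\rangle\langle\nu_-,\xi\rangle$, with $C\neq0$ and $\nu_\pm$ as stated. This is the classical calculation of the optic axes of a biaxial crystal.

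At $\nu=\nu_+$ we have $dV(Y)=\langle\partial_yW,2Y_1\nu_+\rangle$. By (4), $dV(Y)$ is also a nonzero constant times $\langle Y_1\nu_+,\nu_-\rangle$. This identifies $\partial_yW$.

Since the Hessian in $q$ is invertible, transversality can be checked on $\partial_qV$, or equivalently on the form $(S_1^{-1}-\kappa(\nu)S_2^{-1})|_{\nu^\perp}$. Move $\nu$ from $\nu_+$ with velocity $\eta\ne0$. The derivative of this form is
$$\xi\mapsto-C\langle\eta,\xi\rangle\langle\nu_-,\xi\rangle-\kappa'\langle S_2^{-1}\xi,\xi\rangle,\qquad \xi\in\nu_+^\perp .$$
If it vanished, choosing $\xi\perp\eta$ would give $\kappa'=0$. A product of two nonzero linear forms on $\nu_+^\perp$ would then vanish, which is impossible. The derivative is therefore injective between two planes. The other three zeros are treated in the same way. ∎

### B.2 Formal solutions at the critical points

**Lemma 3.** *There are a Morse function $\phi$ with critical set $Z$, a smooth function $v_*$ on $\mathcal M$, and a smooth field $S^0$ of $\phi$-balanced splittings near $Z$, with level $v^0$, such that:*

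1. *We have $|b-\nabla v_*|\le\frac12|\nabla\phi|$. Moreover, $v_*(x)<W(y)$ whenever $\varphi=\phi(x)$ and $|y|\le\frac12$, for every $\nu$.*
2. *We have $v^0=v_*$ on $Z$, and the error $b-\nabla v^0-T(S^0)\nabla\phi$ is flat at $Z$.*
3. *At each $z\in Z$, the splitting $S^0(z)$ belongs to the family of Lemma 2 in a suitable orthonormal basis. If $n=3$, the Hessian $H$ of $\phi$ at $z$ satisfies*
$$H\nu_+\times\nu_-\ne0,\qquad H\nu_-\times\nu_+\ne0 . \tag{5}$$

**Proof.** Take a Morse function $\phi_0$ with critical set $Z$. At each $z\in Z$, choose normal coordinates $x$ diagonalizing its Hessian, and an orthonormal frame agreeing with the coordinate frame up to $O(|x|^2)$. Choose $v_*$ with $\nabla v_*=b$ on $Z$. Consider
$$\phi=K\phi_0+\tfrac12\sum_{z\in Z}\psi_z(x)\langle R_zx,x\rangle .$$
Here the $\psi_z$ are fixed cutoffs with disjoint supports, equal to one near $z$. The $R_z$ are symmetric matrices with entries bounded by
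$$R=1+2\gamma_0^{-1}\max_{z,i,j}|\partial_jb_i(z)| .$$

The norm $|\nabla\phi_0|$ is bounded below by a positive multiple of the distance to $Z$. Both $b-\nabla v_*$ and the gradient of the perturbation are bounded above by multiples of that distance. Fix $K$ so large that every such $\phi$ is Morse with critical set $Z$ and satisfies $|b-\nabla v_*|\le\frac12|\nabla\phi|$. Then subtract a large constant from $v_*$. Property 1 and the inequality $v_*+|\phi|<-C_0$ now hold for all these choices of $R_z$.

*Choice of the Hessian.* Fix $z$ and write $T^0=T(\Sigma(v_*(z),\phi(z)))=\operatorname{diag}(\tau_i)$. This matrix does not depend on $R_z$. Choose the off-diagonal entries of $R_z$, which are also those of $H$, by
$$(\tau_i-\tau_j)H_{ij}=\partial_jb_i(z)-\partial_ib_j(z).$$
They obey the bound $R$, and they make $Db(z)-T^0H$ symmetric. The diagonal $h=(h_i)$ of $H$ is still free in an open set.

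We choose $h$ so that, for every $d\ge2$, the map
$$(Y,w)\mapsto Y(x)Hx+\nabla w(x) \tag{6}$$
is onto the homogeneous polynomial vector fields of degree $d$. In (6), $Y$ is symmetric with zero diagonal and homogeneous of degree $d-1$, $w$ is homogeneous of degree $d+1$, and the gradient is Euclidean.

First suppose that $H$ is diagonal with rationally independent entries. For a multi-index $m$ with $|m|=d+1$, put $f_i=x^{m-e_i}e_i$ for each $i$ with $m_i>0$. As $m$ varies, these fields form a basis of the target. For fixed $m$, the image of (6) contains $\sum_im_if_i$ and all the fields $f_i/h_i+f_j/h_j$ with $i\ne j$.

These span all the $f_i$. This is clear for one index. For two indices it follows from $m_ih_i\ne m_jh_j$, and for three or more the pairwise sums already span. So (6) is onto. When $n=3$, condition (5) also holds, since $h_1+h_3\ne0$.

Each of these conditions is open in $H$ and invariant under scaling. With our prescribed off-diagonal entries, each therefore holds for a sufficiently large multiple of a rationally independent diagonal. Hence each fails only on a proper algebraic subset of the space of diagonals. Choose $h$ in the allowed open set and outside this countable union of null sets.

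*The power series.* We seek $S^0_i=e^A\Sigma_i(v^0,\phi)e^{-A}$, with $A$ skew-symmetric and $A(z)=0$. Start with $A=0$ and the quadratic polynomial $v^0$ having value $v_*(z)$, gradient $b(z)$ and Hessian $Db(z)-T^0H$ at $z$. The error in (3) is then $O(|x|^2)$.

Suppose that the error is $O(|x|^d)$ with $d\ge2$. Add a homogeneous term $A'$ of degree $d-1$ to $A$, and a homogeneous term $w$ of degree $d+1$ to $v^0$. The left side of (3) changes by
$$[A',T^0]Hx+\nabla w+O(|x|^{d+1}).$$
Since $T^0$ has simple spectrum, $[A',T^0]$ can be any symmetric matrix with zero diagonal. Surjectivity of (6) lets us remove the error of degree $d$. Borel's lemma gives smooth $A$ and $v^0$ with the resulting Taylor series. ∎

### B.3 Gluing subsolutions

Fix the objects of Lemma 3. Let $\widehat{\mathcal M}$ be the compact manifold with boundary obtained by introducing polar normal coordinates at each $z\in Z$. Thus $z$ is replaced by its sphere of directions $\omega$. Vector fields will be regarded as sections of the pullback of $T\mathcal M$.

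Put $\ell=|\nabla\phi|$ and $\nu=\nabla\phi/\ell$. Both are smooth on $\widehat{\mathcal M}$, and $\ell$ vanishes simply on the boundary. There $\nu=H\omega/|H\omega|$, which is a diffeomorphism of each sphere. The fields $\nabla\ell$ and $\ell\nabla f$ are smooth for every $f\in C^\infty(\widehat{\mathcal M})$.

We apply Lemma 1 at each point $x$, with $\nu=\nu(x)$ and $\varphi=\phi(x)$, and omit $x$ from the notation. The spaces $E_\nu$ form a vector bundle $E$ of rank $r$ over $\widehat{\mathcal M}$.

For $v=v_*+\ell^2f$ with $f$ smooth, the field
$$y_v=\frac{b-\nabla v}{\ell}=y_{v_*}-2f\nabla\ell-\ell\nabla f \tag{7}$$
is smooth up to the boundary. Call such a function $v$ *admissible* if $|y_v|<1$, and define its *defect* by
$$D_v=W(y_v)-v .$$
By Lemma 3, $v_*$ is admissible with positive defect, and $v^0$ is admissible near the boundary. In the coordinates of Lemma 1, equation (3) becomes the scalar equation
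$$V(y_v,q)=v . \tag{8}$$
Wherever (8) holds, $D_v\ge0$, with equality exactly where $q=0$.

The following lemma adapts the usual truncation of subsolutions of a convex Hamilton–Jacobi equation.

**Lemma 4.** *Let $\mathcal A\subset\widehat{\mathcal M}$ be a compact set containing the boundary. Let $v_0$ be admissible on $\widehat{\mathcal M}$ with positive defect. Let $v_1$ be admissible near $\mathcal A$, equal to $v_0$ on $\mathcal A$, and of positive defect off $\mathcal A$. Then some admissible $v$ on $\widehat{\mathcal M}$ equals $v_1$ near $\mathcal A$ and has positive defect off $\mathcal A$.*

**Proof.** Put $w=v_1-v_0$. Fix a cutoff $0\le\psi\le1$, equal to one near $\mathcal A$ and supported in the domain of $v_1$. For $\delta>0$, take a smooth odd function $\sigma$ with $\sigma(t)=t$ near zero, such that $\sigma'$ is nonincreasing on $[0,\infty)$ and vanishes on $[\delta,\infty)$. Then
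$$|\sigma|\le\delta,\qquad |\sigma(t)-t\sigma'(t)|\le\delta(1-\sigma'(t)).$$
Set $v=v_0+\psi\sigma(w)$ and $\theta=\psi\sigma'(w)\in[0,1]$. Near $\mathcal A$ we have $v=v_1$. Moreover,
$$y_v=(1-\theta)y_{v_0}+\theta y_{v_1}-\sigma(w)\frac{\nabla\psi}{\ell},\qquad \big|v-(1-\theta)v_0-\theta v_1\big|\le\delta(1-\theta).$$
Where $\nabla\psi=0$, we have $|y_v|<1$, and concavity of $W$ gives
$$D_v\ge(1-\theta)(D_{v_0}-\delta)+\theta D_{v_1}.$$
This is positive off $\mathcal A$ once $\delta<\min D_{v_0}$.

The support of $\nabla\psi$ is compact and disjoint from $\mathcal A$. On it, $\ell$ and both defects have positive lower bounds, and $|y_{v_0}|,|y_{v_1}|$ stay away from one. For small $\delta$, we therefore have $|y_v|<1$ and $D_v\ge\min(D_{v_0},D_{v_1})-O(\delta)>0$ there too. ∎

### B.4 Proof of Theorem 2

Near $\partial\widehat{\mathcal M}$, let $q^0$ be the $q$-coordinate of $S^0$. By Lemma 2, its restriction to the boundary is transverse to zero. Extend it from a collar to a section $q^0$ of $E$ that is transverse to zero everywhere, and let $\Gamma$ be its zero set. The values of $r$ give three cases.

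- If $n\ge4$, then $\Gamma$ is empty.
- If $n=2$, then $\Gamma$ is a finite set of interior points.
- If $n=3$, then $\Gamma$ consists of circles and arcs, and meets each boundary sphere transversally in four points.

We first solve (8) with $q=q^0$ near $\Gamma$. Elsewhere we will rescale $q^0$.

**Step 1: correction near the boundary.** We construct an admissible $v^1$ on a collar such that $v^1-v^0$ is flat at the boundary, $(v^1,q^0)$ solves (8) near $\Gamma$, and $D_{v^1}>0$ off $\Gamma$.

By Lemma 3, $(v^0,q^0)$ solves (8) up to a flat error. In particular, $D_{v^0}>0$ on $\partial\widehat{\mathcal M}\setminus\Gamma$. If $n\ne3$, we can take $v^1=v^0$ on a thin collar.

Let $n=3$, and let $\zeta\in\Gamma\cap\partial\widehat{\mathcal M}$ have direction $\omega$. Choose coordinates $(\ell,s,t)$ near $\zeta$ with $\Gamma=\{s=t=0\}$. At $\zeta$, the vectors $\ell\nabla s$ and $\ell\nabla t$ span $\omega^\perp$. The vector $H\omega$ is parallel to one of $\nu_\pm$, and $\partial_yW$ is a nonzero multiple of the other. By (5), $\partial_yW$ is not parallel to $\omega$. After a linear change of $(s,t)$, we may assume that
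$$\langle\partial_yW,\ell\nabla t\rangle<0\quad\text{at }\zeta . \tag{9}$$

Substitute $v=v^0+\ell^2f$ and $q=q^0$ into (8). By (7), (9) and the implicit function theorem, the equation takes the form
$$f_t=\Phi(\ell,s,t;f,\ell f_\ell,f_s),$$
where $\Phi$ is smooth and $\Phi(\ell,s,t;0,0,0)$ is flat at $\ell=0$. Extend $\Phi$ smoothly to $\ell<0$ so that this last function vanishes there. Solve the Cauchy problem with $f=0$ on $t=0$.

Along characteristics, the derivative of $\ell$ is a smooth multiple of $\ell$, so its sign is preserved. The characteristics starting in $\ell\le0$ are those of the zero solution. Hence $f=0$ for $\ell\le0$, and $f$ is flat at $\ell=0$.

Multiply $f$ by a cutoff $\psi_\zeta$ equal to one near $\zeta$, choosing disjoint supports for the different $\zeta$. Add the corrections $\ell^2\psi_\zeta f$ to $v^0$. The resulting function $v^1$ solves (8) near each $\zeta$, so its defect is positive there off $\Gamma$. On the rest of a sufficiently thin collar, the defect is positive by continuity.

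**Step 2: a global function of positive defect.** We construct an admissible $\bar v$ on $\widehat{\mathcal M}$ with $D_{\bar v}>0$ that equals $v^1$ on $\Gamma$ near the boundary. If $n\ne3$, take $\bar v=v_*$.

If $n=3$, consider
$$v^1+\eta\,\ell^2\sum_\zeta\psi_\zeta t_\zeta ,$$
where $t_\zeta$ is the coordinate in (9). This function equals $v^1$ on $\Gamma$. At $\eta=0$, its defect on the boundary is nonnegative and vanishes only at the points $\zeta$. At those points, the $\eta$-derivative of the defect is $-\langle\partial_yW,\ell\nabla t_\zeta\rangle>0$.

For small $\eta>0$, the defect is therefore positive on the whole boundary, and hence on a collar. Lemma 4 with $\mathcal A=\partial\widehat{\mathcal M}$ glues this function to $v_*$ and gives $\bar v$.

**Step 3: an exact solution along $\Gamma$.** We extend $v^1$ to a neighborhood of $\Gamma$, so that $(v^1,q^0)$ solves (8) there and $v^1=\bar v$ on $\Gamma$. There is nothing to do if $n\ge4$. Otherwise, $\Gamma^\circ=\Gamma\setminus\partial\widehat{\mathcal M}$ has codimension two.

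At $x\in\Gamma^\circ$, restrict $\xi\mapsto W(y_{\bar v}+\xi)$ to a ray in the normal plane of $\Gamma^\circ$. This function is concave, starts above $\bar v(x)$, and tends to $-\infty$. Each ray thus contains exactly one $\xi$ with $W(y_{\bar v}+\xi)=\bar v(x)$. At that point,
$$\langle\partial_yW(y_{\bar v}+\xi),\xi\rangle<0 . \tag{10}$$
In particular, $\xi$ depends smoothly on $x$ and on the ray.

Near the ends of $\Gamma^\circ$, the field $y_{v^1}-y_{\bar v}$ is such a $\xi$. Indeed, it is normal because $v^1=\bar v$ on $\Gamma$, and the equation holds because $D_{v^1}=0$ there. A nowhere-zero section of a plane bundle can always be extended over a base of dimension at most one. We can therefore choose $\xi$ smoothly on all of $\Gamma^\circ$, keeping these values near the ends.

By a partition of unity, choose a function $w$ near $\Gamma^\circ$ with $w=0$ and $\nabla w=-\ell\xi$ on $\Gamma^\circ$, and with $w=v^1-\bar v$ near the ends. Near $\Gamma^\circ$, the set $\{w=0\}$ is a smooth hypersurface. Pose the Cauchy problem
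$$V(y_v,q^0)=v,\qquad v=\bar v\ \text{ on }\{w=0\},\qquad \nabla v=\nabla\bar v+\nabla w\ \text{ on }\Gamma^\circ .$$
Since $q^0=0$ on $\Gamma^\circ$, these data are compatible, and (10) says that they are noncharacteristic. The local solutions patch together by uniqueness.

Near the ends, $v^1$ solves the same Cauchy problem, so the two solutions agree near that part of $\Gamma^\circ$. After shrinking the collar and the neighborhood of $\Gamma$, we obtain the required extension. Its defect is positive off $\Gamma$.

**Step 4: completion.** All admissible functions agree on the boundary, so $v^1=\bar v$ on $\mathcal A=\Gamma\cup\partial\widehat{\mathcal M}$. Lemma 4 gives a global admissible $v$ that equals $v^1$ near $\mathcal A$ and has positive defect off $\mathcal A$. By Step 1, its defect is then positive everywhere off $\Gamma$.

At a point outside $\Gamma$, the function $\tau\mapsto V(y_v,\tau q^0)$ decreases from $W(y_v)>v$ to $-\infty$, with negative derivative for $\tau>0$. Hence there is a unique positive function $\tau$ on $\widehat{\mathcal M}\setminus\Gamma$ with
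$$V(y_v,\tau q^0)=v ,$$
and it is smooth. Near $\Gamma$ we have $\tau=1$, so $\tau$ extends smoothly over $\Gamma$.

Let $S$ be the field of balanced splittings with coordinates $(y_v,\tau q^0)$. It is smooth on $\widehat{\mathcal M}$ and satisfies (3) on $\mathcal M\setminus Z$.

It remains to check smoothness at $Z$. Near the boundary, $S^0$ has coordinates $(T(S^0)\nu,q^0)$. By Lemma 3 and Step 1, both $y_v-T(S^0)\nu$ and $V(y_v,q^0)-v$ are flat at the boundary. Therefore $\tau-1$ is flat as well: it vanishes near $\Gamma$, and elsewhere the derivative in $\tau$ is nonzero. It follows that $S-S^0$ is flat at the boundary.

A function that is smooth in polar coordinates and flat at radius zero is smooth and flat in Cartesian coordinates. Since $S^0$ is a smooth field of splittings near $Z$, the field $S$ extends to a smooth field of splittings on $\mathcal M$. The identity $B(S)=b$ holds at $Z$ by continuity. ∎
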